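\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\smin}{s_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A frequency estimate of the cost of $L^q$ approximate controllability for linear difference delay equations with distributed delays}
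\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear difference equations with pointwise and distributed delays, we bound from above and from below the cost of $L^q$ approximate controllability, $1\le q<\infty$, between states of bounded variation. Both bounds involve a single modulus, built from the smallest singular value of the Hautus matrix. They need no rank assumption and hold in every time $T\ge(r+1)\Lambda_N$, where $\Lambda_N$ is the largest delay and $r$ is the codimension of the range of the control matrix. The lower bound is linear in the modulus, and the upper bound holds with any exponent greater than $r+1$. For $q=2$, the lower bound is attained by an example and, if $r\ge1$, no exponent smaller than $r+1$ is valid for all systems. The known frequency criterion for approximate controllability follows, with a correction to one of its conditions. The main tool is an approximate corona theorem.
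\end{abstract}

\section{Introduction}

We study the size of the controls that approximately steer the equation
\begin{equation}\label{eq:sys0}
x(t)=\sum_{j=1}^NA_jx(t-\Lambda_j)+\int_0^{\Lambda_N}g(s)x(t-s)\,ds+Bu(t),\qquad t\ge0,
\end{equation}
where $x(t)\in\R^d$, $u(t)\in\R^m$, $0<\Lambda_1<\dots<\Lambda_N$, the matrices $A_j$ and $B$ are real, and the real matrix kernel $g$ is bounded. We put $L=\Lambda_N$ and treat more generally
\begin{equation}\label{eq:sys}
x(t)=\int_{(0,L]}\mu(ds)\,x(t-s)+Bu(t),\qquad t\ge0,
\end{equation}
where $\mu$ is any $d\times d$ matrix of finite real measures on $(0,L]$. We keep the notation $A_N=\mu(\{L\})$ and set $r=d-\rank B$. The Hautus matrix of the system is
\[
G(p)=\Big[e^{pL}\Big(I_d-\int_{(0,L]}e^{-ps}\mu(ds)\Big),\,B\Big],\qquad p\in\C,
\]
and $\sigma(p)$ denotes the smallest of its $d$ singular values.

Such equations arise from one-dimensional hyperbolic systems. Their controllability was studied in \cite{CMS,CFMS,FC} for $g\equiv0$, the last two papers relying on the realization theory of Y.~Yamamoto \cite{Y88,Y89}. For distributed delays, the main theorem of S.~Fueyo \cite{F1} states that System~\eqref{eq:sys0} is $L^q$ approximately controllable in time $T>2d\Lambda_N$ if and only if
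\[
\text{(a)}\quad \rank G(p)=d\ \text{ for all }p\in\C,\qquad\qquad \text{(b)}\quad\rank[A_N,B]=d.
\]
The time was lowered to $T>d\Lambda_N$ in \cite{F2}, where it is also shown that a uniform lower bound on $\sigma$ makes sufficiently smooth outputs exactly reachable. Uniform bounds of this type are used for stabilization in \cite{BAB}.

These results do not say how large the control must be to achieve an accuracy $\epsilon$. This question is classical for wave and heat equations \cite{Rob,FZ}. For waves, a cost estimate implies a resolvent estimate \cite{LL}, and sharp rates governed by small divisors were recently found for a string with point sources \cite{AS}. We know of no general estimate of this kind for System~\eqref{eq:sys0}. The difficulty is that, for an approximately controllable system, $\sigma$ may degenerate both along vertical lines and as $\Re p\to-\infty$.

We measure both degeneracies by one nonincreasing function $\cM$, defined through superharmonic majorants of $-\log\sigma$ (Definition~\ref{def:M}). Let $\cC_{q,T}(\epsilon)$ be the cost of accuracy $\epsilon$ for initial and final states in the unit ball of $BV$. Our main result, Theorem~\ref{th:main}, bounds this cost on both sides for every system \eqref{eq:sys}, every $q\in[1,\infty)$ and every $T\ge(r+1)L$. For $q=2$, small $\epsilon$ and any $K>r+1$, it reads
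\begin{equation}\label{eq:intro}
c\,\epsilon\,\cM(C\epsilon^2)\le\cC_{2,T}(\epsilon)\le C\,\cM(c\,\epsilon^2)^K .
\end{equation}
Three complements follow.
\begin{itemize}
\item Asking when the two sides are finite gives a necessary and sufficient criterion for approximate controllability (Corollary~\ref{cor:crit}). Conditions (a) and (b) are sufficient, as stated in \cite{F1}. Condition (b) is not necessary in general and has to be weakened.
\item Under (b), the function $\cM$ can be replaced by an elementary one, computed from the infima of $\sigma$ on horizontal half-strips (Theorem~\ref{th:b}).
\item The lower bound in \eqref{eq:intro} is attained, and for $r\ge1$ the upper bound fails in general when $K<r+1$, even under (a) and (b) (Propositions~\ref{prop:ex} and~\ref{prop:sharp}).
\end{itemize}

Sections~\ref{sec:not} and~\ref{sec:pre} contain the notation and the definitions. Section~\ref{sec:real} relates the cost to an approximate B\'ezout identity. Section~\ref{sec:cop}, the core of the paper, estimates the solutions of this identity. Section~\ref{sec:time} reduces the control time. The main theorem and its complements are in Section~\ref{sec:main}.

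\section{Notation}\label{sec:not}

We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm, and $\smin(A)=\min_{|v|=1}|v^*A|$. Thus $\sigma=\smin(G)$. Functions defined on an interval are extended by zero to $\R$, and $\|\psi\|_{BV}$ is the total mass of the distributional derivative of this extension. The Laplace transform is $\widehat f(p)=\int e^{-pt}f(t)\,dt$. The infimum of the empty set is $+\infty$. Positive constants $c,C$ may change from line to line. They depend on the system and on the fixed parameters ($\omega,q,T,K$), but never on $\epsilon$, $\eta$ or $n$. The symbol $\asymp$ means equality up to such constants.

Since $\mu$ has no mass at $0$, we can fix $\omega\ge3$ such that $\int e^{-(\omega-3)s}|\mu|(ds)\le1/2$. We set
\[
\Omega=\{p\in\C:\Re p<\omega\},\qquad p_0=\omega-1 .
\]
The entire function $G$ is bounded on every left half-plane, and
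\begin{equation}\label{eq:ends}
\sigma(p)\ge\tfrac12\ \text{ if }\Re p\ge\omega-3,\qquad G(p)\to[-A_N,B]\ \text{ uniformly as }\Re p\to-\infty .
\end{equation}
The Green function of $\Omega$ with pole $\lambda$ is $\mathfrak g_\lambda(p)=\log\big|(p+\bar\lambda-2\omega)/(p-\lambda)\big|$.

Let $\cL^q$ be the space of scalar, vector or matrix functions on $\R$ with $\|f\|_{q,\omega}=\|e^{-\omega t}f\|_{L^q}<\infty$, and let $\cL^q_-$ consist of those vanishing for $t>0$. Convolution with a measure $\nu$ is bounded on $\cL^q$ if $\|\nu\|_\omega=\int e^{-\omega s}|\nu|(ds)$ is finite. We put
\[
\chi(t)=\sqrt2\,e^{(\omega+1)t}\one_{\R_-}(t),\qquad\widehat\chi(p)=\frac{\sqrt2}{\omega+1-p}.
\]
The map $p\mapsto(p-p_0)/(\omega+1-p)$ identifies $\Omega$ with the unit disc $\D$ and $p_0$ with $0$. The spaces $H^2$ and $H^\infty$ are always those of the disc, so that
\[
\|F\|_{H^2}^2=\frac1\pi\int_\R|F(\omega+i\xi)|^2\frac{d\xi}{1+\xi^2}.
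\]
By the Paley--Wiener theorem, $X\mapsto\widehat X/\widehat\chi$ is an isometry from the complex space $\cL^2_-$ onto $H^2$.

Suppose that points $p_n$ lie in a fixed strip $\{-\omega_1\le\Re p\le\omega-2\}$ and that the unit discs centred at them have bounded overlap. The mean value inequality for $|\widehat\chi F|^2$ on these discs gives
\begin{equation}\label{eq:sampling}
\sum_n\frac{|F(p_n)|^2}{(1+|p_n|)^2}\le C\|F\|_{H^2}^2 .
\end{equation}

\section{Well-posedness, cost of controllability and Hautus modulus}\label{sec:pre}

Let $D=\delta_0I_d-\mu$. It has the convolution inverse $D^{-1}=\sum_{j\ge0}\mu^{*j}$, which is supported in $\R_+$ and satisfies $\|D^{-1}\|_\omega<\infty$. Let $q\in[1,\infty)$. For an initial state $\phi\in L^q([-L,0],\R^d)$ and a control $u\in L^q([0,T],\R^m)$, the unique $L^q$ solution of \eqref{eq:sys} is therefore given on $[0,T]$ by
\[
x=D^{-1}*\big(\one_{\R_+}(\mu*\phi)+Bu\big).
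\]
We write the state $x_T=x(T+\cdot)|_{[-L,0]}$ as $x_T=U(T)\phi+E(T)u$. The operators $U(T)$ and $E(T)$ are bounded for the $L^q$ norms. The operator $U(T)$ is also bounded on $BV$, because convolution with a finite measure and restriction to an interval are. The system is \emph{$L^q$ approximately controllable in time $T$} if $E(T)$ has dense range.

\begin{definition}
The \emph{cost of accuracy $\epsilon$ in time $T$} is
\[
\cC_{q,T}(\epsilon)=\sup_{\|\phi\|_{BV}\le1,\ \|\psi\|_{BV}\le1}\ \inf\big\{\|u\|_{L^q}:\ \|U(T)\phi+E(T)u-\psi\|_{L^q}\le\epsilon\big\}.
\]
\end{definition}

\begin{remark}\label{rem:finite}
The system is $L^q$ approximately controllable in time $T$ if and only if $\cC_{q,T}(\epsilon)<\infty$ for all $\epsilon>0$. Indeed, $BV$ is dense in $L^q([-L,0],\R^d)$, and a bounded subset of $BV$ is covered by finitely many $L^q$ balls of radius $\epsilon/2$.
\end{remark}

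\begin{definition}\label{def:M}
For $\eta>0$, the \emph{Hautus modulus} $\cM(\eta)\in[1,+\infty]$ is the infimum of the numbers $M\ge1$ for which there is a superharmonic function $h:\Omega\to[0,+\infty]$ with
\[
h(p_0)\le\eta\qquad\text{and}\qquad-\log\sigma\le\log M+h\ \text{ on }\Omega .
\]
\end{definition}

In other words, the uniform Hautus inequality $\sigma\ge1/M$ is relaxed by a factor $e^{-h}$ of size $\eta$. Here are two simple ways of estimating $\cM$.

\begin{lemma}\label{lem:M}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(i)] If $\sigma(p)\ge c(1+|p|)^{-\nu}$ on $\Omega$ for some $\nu>0$, then $\cM(\eta)\le C\eta^{-\nu}$.
\item[(ii)] If $\rho\ge1$, $\delta>0$ and $\sigma\le\delta$ on the disc $|p+\rho|\le\rho/2$, then $\cM(\eta)\ge\delta^{-1}e^{-C\rho\eta}$, where $C$ depends only on $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $h=\nu\log|1+\eta(\omega-p)/\nu|$. For (ii), let $M,h$ be as in Definition~\ref{def:M}. We must show that $t=-\log(M\delta)$ is at most $C\rho\eta$, so we may assume $t>0$. On the boundary of the disc, $h\ge t$ and $\mathfrak g_{-\rho}\le C$. The minimum principle gives $h\ge t\,\mathfrak g_{-\rho}/C$ outside the disc. It remains to note that $\mathfrak g_{-\rho}(p_0)\ge c/\rho$.
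\end{proof}

\section{Realization on the half-line}\label{sec:real}

As in Yamamoto's theory, we let the controls act in negative time. The state produced by $u\in\cL^q_-$ is
\[
E_\infty u=(D^{-1}*Bu)|_{[-L,0]} .
\]
If $u$ is supported in $[-T,0]$, then $E_\infty u=E(T)u(\cdot-T)$. Put $Q=\delta_{-L}*D$ and $P=B\delta_0$. The measure $[Q,P]$ is supported in $[-L,0]$ and its Laplace transform is $G$. We define
\[
\beta_q(\epsilon)=\inf\big\{\|X\|_{q,\omega}:\ X\in\cL^q_-,\ \|[Q,P]*X-\chi I_d\|_{q,\omega}\le\epsilon\big\},
\]
where $X$ is a $(d+m)\times d$ matrix. This is a quantitative form of the approximate left-coprimeness of \cite{Y88}. Real and complex $X$ give the same infimum, since one can take real parts. In particular,
\begin{equation}\label{eq:beta2}
\beta_2(\epsilon)=\inf\big\{\|F\|_{H^2}:\ \|GF-I_d\|_{H^2}\le\epsilon\big\}.
\end{equation}

\begin{proposition}\label{prop:real}
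Let $\epsilon>0$.
\begin{enumerate}
\item[(i)] For every $T>0$, we have $\beta_q(C\epsilon)\le C\,\cC_{q,T}(\epsilon)$.
\item[(ii)] If $\beta_q(\epsilon)<\lambda<\infty$ and $\|\psi\|_{BV}\le1$, there is $u\in\cL^q_-$ with $\|u\|_{q,\omega}\le C\lambda$ and $\|E_\infty u-\psi\|_{L^q}\le C\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\psi$ supported in $[-L,0]$, put $V\psi=\one_{\R_-}(D*\psi)$. This is an automorphism of $L^q$ and of $BV$ on $[-L,0]$, with inverse $w\mapsto\one_{\R_-}(D^{-1}*w)$.

(i) Given $u\in\cL^q_-$, let $x=D^{-1}*Bu$ and $\xi(t)=-x(t-L)\one_{\R_-}(t)$. Then $\|\xi\|_{q,\omega}\le C\|u\|_{q,\omega}$, and $Q*\xi=-D*(x\one_{(-\infty,-L]})$ is supported in $\R_-$. Restricting the identity $D*x=Bu$ to $\R_-$ gives
\begin{equation}\label{eq:state}
Q*\xi+Bu=VE_\infty u .
\end{equation}
Let $\lambda>\cC_{q,T}(\epsilon)$ and let $(e_j)$ be the canonical basis of $\R^d$. Each target $V^{-1}(\chi\one_{[-L,0]}e_j)$ is in $BV$. It is thus reached from $0$ within $C\epsilon$ by a control of norm at most $C\lambda$. By \eqref{eq:state}, we obtain $X_0\in\cL^q_-$ with
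\[
\|X_0\|_{q,\omega}\le C\lambda,\qquad\|[Q,P]*X_0-\chi\one_{[-L,0]}I_d\|_{q,\omega}\le C\epsilon .
\]
Now $\chi\one_{[-L,0]}=(\delta_0-\nu_0)*\chi$, where $\nu_0=e^{-(\omega+1)L}\delta_{-L}$ and $\|\nu_0\|_\omega=e^{-L}<1$. We take $X=\sum_{j\ge0}\nu_0^{*j}*X_0$.

(ii) Let $X$ be real, admissible for $\beta_q(\epsilon)$ and of norm at most $\lambda$. Put $w=V\psi$ and $\nu=((\omega+1)w-w')/\sqrt2$. The measure $\nu$ is supported in $[-L,0]$, has mass at most $C$, and satisfies $\chi*\nu=w$. Write $X*\nu=(\xi,u)$. Then $\|u\|_{q,\omega}\le C\lambda$ and $Q*\xi+Bu=w+e$ with $\|e\|_{q,\omega}\le C\epsilon$. Hence
\[
D^{-1}*Bu=D^{-1}*w+D^{-1}*e-\xi(\cdot+L).
\]
On $(-L,0)$, the first term on the right equals $\psi$ and the last one vanishes.
\end{proof}

The use of finitely many targets in (i) parallels the reduction to constant targets in \cite{CMS}. The next lemma allows us to change the exponent $q$.

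\begin{lemma}\label{lem:q}
If $1\le a\le b<\infty$ and $0<\epsilon\le1$, then $\beta_b(C\epsilon^{a/b})\le C\epsilon^{a/b-1}\beta_a(\epsilon)$.
\end{lemma}

\begin{proof}
Let $\theta=\epsilon^a$ and $\varrho=\theta^{-1}\one_{[-\theta,0]}$. Young's inequality gives $\|\varrho*f\|_{b,\omega}\le C\theta^{1/b-1/a}\|f\|_{a,\omega}$. Also $\|\varrho*\chi-\chi\|_{b,\omega}\le C\theta^{1/b}$, because the difference is bounded on $[-\theta,0]$ and is $O(\theta)\chi$ elsewhere. It suffices to replace $X$ by $\varrho*X$.
\end{proof}

\section{Approximate left-coprimeness with bounds}\label{sec:cop}

In Lemma~\ref{lem:conv} and Theorem~\ref{th:corona}, $G$ is an arbitrary matrix with $d$ rows and entries in $H^\infty$, and we work on $\D$. We first show that an approximate B\'ezout identity produces a superharmonic majorant.

\begin{lemma}\label{lem:conv}
Let $F\in H^2$ and $0<\epsilon\le1/2$ satisfy $\|GF-I_d\|_{H^2}\le\epsilon$, and put $M=\|F\|_{H^2}/\epsilon$. There is a superharmonic $h\ge0$ with $h(0)\le2\epsilon^2$ and $-\log\smin(G)\le\log M+h$.
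\end{lemma}

\begin{proof}
Let $R=GF-I_d$ and let $\mathcal P$ denote the Poisson integral of boundary values. The function
\[
h=\tfrac12\mathcal P[|R|^2]+\Re\tr R-\log|\det(I_d+R)|+\tfrac1{2M^2}\mathcal P[|F|^2]
\]
is superharmonic. If $s_1,\dots,s_d$ are the singular values of $I_d+R$, then
\[
\tfrac12|R|^2+\Re\tr R-\log|\det(I_d+R)|=\sum_i\Big(\frac{s_i^2-1}2-\log s_i\Big)\ge\max\Big\{0,\,-\log\smin(I_d+R)-\frac12\Big\}.
\]
Moreover $|R|^2\le\mathcal P[|R|^2]$, $|F|^2\le\mathcal P[|F|^2]$, and
\[
\smin(I_d+R)\le\smin(G)\,|F|,\qquad\log|F|\le\log M+\frac{|F|^2}{2M^2}-\frac12 .
\]
These inequalities give $h\ge0$ and the required majorization, which is trivial where $\det(I_d+R)=0$. The eigenvalues $\lambda_i$ of $R(0)$ satisfy $\sum|\lambda_i|^2\le|R(0)|^2\le\epsilon^2$. Since $|\lambda-\log(1+\lambda)|\le|\lambda|^2$ for $|\lambda|\le1/2$, we get $h(0)\le\epsilon^2/2+\epsilon^2+\epsilon^2/2$.
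\end{proof}

The converse is the following approximate corona theorem. The matrix $G$ is allowed to lose rank.

\begin{theorem}\label{th:corona}
Assume that $\|G\|\le1$ on $\D$ and put $W=GG^*$. Let $\alpha>1$, $M>0$, and let $h\ge0$ be superharmonic, with $h(0)<\infty$ and
\begin{equation}\label{eq:hyp}
-\log\big(\smin(G)(\det W)^{\alpha/2}\big)\le\log M+h\quad\text{on }\D .
\end{equation}
Then there are a matrix $F\in H^2$ and a scalar function $\varphi\in H^\infty$ such that
\[
GF=\varphi I_d,\qquad|\varphi|\le1,\qquad\varphi(0)\ge e^{-h(0)},\qquad\|F\|_{H^2}^2\le C_\alpha\,d\,M^2\big(1-\log\det W(0)\big),
\]
where $C_\alpha$ depends only on $\alpha$. In particular, $\|1-\varphi\|_{H^2}^2\le2-2\varphi(0)\le2h(0)$.
\end{theorem}

\begin{proof}
\emph{Step 1: regularization.} For $0<\rho<1$ and $\theta>0$, let
\[
G_1(z)=(1+\theta^2)^{-1/2}[G(\rho z),\theta I_d].
\]
Then $W(\rho z)\le G_1(z)G_1(z)^*\le I_d$. So \eqref{eq:hyp} holds for $G_1$ and $h(\rho\,\cdot)$ on $|z|<1/\rho$, and its left-hand side is now continuous. Convolve $h(\rho\,\cdot)$ with a radial mollifier of small support. The result $h_1$ is smooth, nonnegative and superharmonic near $\overline\D$. It satisfies $h_1(0)\le h(0)$, and \eqref{eq:hyp} holds on $\overline\D$ for $G_1$, $h_1$ and $2M$.

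Suppose that the theorem holds for such data. We obtain $G(\rho z)F+\theta\widetilde F=(1+\theta^2)^{1/2}\varphi I_d$, with bounds on $F,\widetilde F,\varphi$ independent of $\rho$ and $\theta$. Montel's theorem gives the result as $\rho\to1$ and $\theta\to0$. We may therefore assume that, near $\overline\D$, $G$ is holomorphic, $W$ is invertible and $h$ is smooth.

\emph{Step 2: identities.} Fix a unit vector $e\in\C^d$ and set
\[
\Phi=G^*W^{-1},\qquad\Pi=I-\Phi G,\qquad S=\Phi G'\Pi,\qquad y=\Phi e .
\]
The matrix $\Pi$ is the orthogonal projection onto $\ker G$. We have $\Phi^*\Phi=W^{-1}$ and $\bar\partial\Phi=\Pi G'^*W^{-1}=S^*\Phi$. Differentiating $\partial\log\det W=\tr(G'\Phi)$ and $|y|^2=e^*W^{-1}e$ gives
\begin{equation}\label{eq:ids}
\partial\bar\partial\log\det W=|S|^2,\qquad\partial|y|^2=-y^*\Phi G'y,\qquad\partial\bar\partial|y|^2=|\Phi G'y|^2-|S^*y|^2 .
\end{equation}

\emph{Step 3: two processes.} Let $Z$ be a complex Brownian motion started at $0$ and stopped at its exit time $\tau$ from $\D$. We normalize it by $dZ\,d\bar Z=dt$, and we recall that $dZ\,dZ=0$. It\^o's formula reads
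\[
df(Z)=\partial f\,dZ+\bar\partial f\,d\bar Z+\partial\bar\partial f\,dt .
\]
From now on, functions on $\overline\D$ are evaluated at $Z_t$. Define
\[
\zeta_t=h(0)+2\int_0^t\partial h\,dZ,\qquad\Theta_t=e^{-\zeta_t}.
\]
Then $d\Theta=-2\Theta\,\partial h\,dZ$. Since $\partial\bar\partial h\le0$, we have $\Re\zeta_t\ge h(Z_t)$. Thus $|\Theta|\le e^{-h}\le1$.

Put $b=\alpha\,\partial\log\det W+2\,\partial h$. Let $Y$ solve the linear stochastic equation with bounded coefficients
\[
dY=a\,dZ,\qquad a=(b\,\Pi-\Phi G')Y,\qquad Y_0=y(0).
\]
We have $d(GY)=(G'Y+Ga)\,dZ=0$. Hence $GY=e$ at all times, and $Y=y+\Pi Y$.

\emph{Step 4: an $L^2$ bound for $\Theta Y$.} Let $\Psi=\alpha\log\det W+2\Re\zeta$, so that $e^{-\Psi}=|\Theta|^2(\det W)^{-\alpha}\ge|\Theta|^2$. Since $|y|\le1/\smin(G)$, assumption \eqref{eq:hyp} gives
\begin{equation}\label{eq:ybound}
e^{-\Psi}|y|^2\le M^2 .
\end{equation}
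By \eqref{eq:ids}, $d\Psi=2\Re(b\,dZ)+\alpha|S|^2dt$. If a real process satisfies $d\Xi=2\Re(\Xi_1\,dZ)+\Xi_2\,dt$, the drift of $e^{-\Psi}\Xi$ is therefore
\begin{equation}\label{eq:drift}
e^{-\Psi}\big(\Xi_2-2\Re(\bar b\,\Xi_1)+(|b|^2-\alpha|S|^2)\,\Xi\big).
\end{equation}
Put $v=by+\Phi G'y$ and $\alpha'=\alpha/(\alpha-1)$, and note that $a-bY=-(v+SY)$. Apply \eqref{eq:drift} to $\Xi=|Y|^2$, for which $\Xi_1=Y^*a$ and $\Xi_2=|a|^2$. The drift of $e^{-\Psi}|Y|^2$ is
\begin{equation}\label{eq:driftY}
e^{-\Psi}\big(|v+SY|^2-\alpha|S|^2|Y|^2\big)\le\alpha'e^{-\Psi}|v|^2 ,
\end{equation}
because $|v+SY|^2\le\alpha'|v|^2+\alpha|SY|^2$. Apply \eqref{eq:drift} next to $\Xi=|y|^2$. By \eqref{eq:ids} and \eqref{eq:ybound}, the drift of $e^{-\Psi}|y|^2$ is
\begin{equation}\label{eq:drifty}
e^{-\Psi}\big(|v|^2-|S^*y|^2-\alpha|S|^2|y|^2\big)\ge e^{-\Psi}|v|^2-(1+\alpha)M^2|S|^2 .
\end{equation}

Let $\tau_k\uparrow\tau$ be bounded stopping times up to which $Y$ is bounded, and let $\ell=-\log\det W(0)$. By \eqref{eq:ids} and $\det W\le1$, we have $\E\int_0^{\tau_k}|S|^2dt\le\ell$. Hence \eqref{eq:ybound} and \eqref{eq:drifty} give
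\[
\E\int_0^{\tau_k}e^{-\Psi}|v|^2dt\le M^2\big(1+(1+\alpha)\ell\big).
\]
With \eqref{eq:driftY}, we conclude that
\[
\E|\Theta_{\tau_k}Y_{\tau_k}|^2\le M^2+\alpha'M^2\big(1+(1+\alpha)\ell\big)\le C_\alpha M^2(1+\ell).
\]
The process $\Theta Y$ is a local martingale. Doob's inequality shows that $\sup_t|\Theta_tY_t|$ is square integrable, and by Fatou's lemma the last bound holds at time $\tau$.

\emph{Step 5: projection onto the circle.} Let $X$ be $\Theta$ or $\Theta Y$. In both cases $dX$ is a multiple of $dZ$. So $XZ^j$ is a local martingale for each integer $j\ge0$, and it is dominated by $\sup_t|X_t|$. Therefore $\E X_\tau=X_0$ and $\E[X_\tau Z_\tau^j]=0$ for $j\ge1$. The point $Z_\tau$ is uniformly distributed on the circle. Consequently $\E[X_\tau\mid Z_\tau]=f(Z_\tau)$, where $f\in H^2$, $f(0)=X_0$ and $\|f\|_{H^2}^2\le\E|X_\tau|^2$.

Call this function $\varphi$ for $X=\Theta$, and $f_e$ for $X=\Theta Y$. Then $|\varphi|\le1$, $\varphi(0)=e^{-h(0)}$, and $\varphi$ does not depend on $e$. Conditioning the identity $G(Z_\tau)\Theta_\tau Y_\tau=\Theta_\tau e$ gives $Gf_e=\varphi e$ on the circle, hence on $\D$. We take $F=[f_{e_1},\dots,f_{e_d}]$.
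\end{proof}

\begin{remark}
The use of holomorphic martingales in the corona problem, including the projection of Step~5, is due to N.~Varopoulos \cite{Var}; see also \cite{Arai}. The weight $(\det W)^{-\alpha}$ comes from H.~Skoda's division theorem \cite{Sko}. The identities of Step~2 are standard and are used by S.~Treil and B.~Wick \cite{TW}, whose matrix corona theorem treats uniform lower bounds. For harmonic $h$ one is in the setting of Wolff's problem of ideals, see \cite{Tr07}, and of Mortini's corona theorem for the Nevanlinna class, see \cite{MT}. Our statement allows superharmonic $h$ and controls the error by $h(0)$. This is what makes it a converse to Lemma~\ref{lem:conv}.
\end{remark}

We now return to the Hautus matrix $G$ of System~\eqref{eq:sys}.

\begin{corollary}\label{cor:beta}
Let $K>r+1$. For all sufficiently small $\epsilon>0$,
\begin{equation}\label{eq:betaM}
\epsilon\,\cM(C\epsilon^2)\le\beta_2(\epsilon)\le C\,\cM(c\,\epsilon^2)^K .
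\end{equation}
\end{corollary}

\begin{proof}
If $\|GF-I_d\|_{H^2}\le1/2$, then $\|F\|_{H^2}\ge c$, because $G$ is bounded. The number $M$ of Lemma~\ref{lem:conv} is thus at least $1$ for small $\epsilon$, and the lower bound follows from \eqref{eq:beta2}.

Since $GG^*\ge BB^*$, at least $d-r$ eigenvalues of $GG^*$ are bounded below by a positive constant. So $\det GG^*\ge c\,\sigma^{2r}$. Choose $\alpha>1$ with $1+\alpha r\le K$. If $M$ and $h$ are as in Definition~\ref{def:M}, then $G/\sup_\Omega\|G\|$ satisfies \eqref{eq:hyp} with $CM^K$ and $Kh$ in place of $M$ and $h$. As $\sigma(p_0)\ge1/2$, Theorem~\ref{th:corona} gives $F$ with $\|F\|_{H^2}\le CM^K$ and $\|GF-I_d\|_{H^2}^2\le2dK\eta$. We take $\eta=\epsilon^2/(2dK)$.
\end{proof}

\section{Upper bound on the control time}\label{sec:time}

The controls of Proposition~\ref{prop:real}(ii) act on the whole half-line. We shorten them by dividing by a determinant, following the idea of Kamen \cite{Kam} used in \cite{F1,F2}. We divide by the determinant of the uncontrolled block only, and we keep track of the norms.

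\begin{proposition}\label{prop:time}
Let $T_*=(r+1)L$. For every $u\in\cL^q_-$ there is $\tilde u$ supported in $[-T_*,0]$ such that $E_\infty\tilde u=E_\infty u$ and $\|\tilde u\|_{L^q}\le C\|u\|_{q,\omega}$.
\end{proposition}

\begin{proof}
We may assume $B\ne0$. After an orthogonal change of coordinates, the range of $B$ is $\{0\}^r\times\R^{d-r}$. Split $x=D^{-1}*Bu=(x^1,x^2)$ and $D=(D_{ij})_{i,j=1,2}$ accordingly. Then
\begin{equation}\label{eq:block}
D_{11}*x^1+D_{12}*x^2=0 .
\end{equation}
By the Neumann series, $D_{11}$ is invertible over the commutative algebra of measures on $\R_+$ with finite norm $\|\cdot\|_\omega$. Hence so is $\Delta=\det D_{11}$. If $r=0$, the first block is absent and $\Delta=\delta_0$. Define
\[
f=\one_{(-\infty,-T_*)}\,(\Delta^{-1}*x^2),\qquad y=\big(-\adj(D_{11})*D_{12}*f,\ \Delta*f\big),\qquad\tilde x=x-y .
\]
The norms of these functions in $\cL^q$ are at most $C\|u\|_{q,\omega}$.

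The measures $\Delta$ and $\adj(D_{11})*D_{12}$ are supported in $[0,rL]$, so $y$ vanishes for $t>-L$. The function $y$ satisfies \eqref{eq:block}, hence so does $\tilde x$. The component $\tilde x^2=\Delta*(\Delta^{-1}*x^2-f)$ vanishes for $t<-T_*$, and therefore so does $\tilde x^1=-D_{11}^{-1}*D_{12}*\tilde x^2$.

It follows that $D*\tilde x=Bu-D*y$ is supported in $[-T_*,0]$ and takes its values in the range of $B$. Let $\tilde u=B^+(D*\tilde x)$, where $B^+$ is the pseudo-inverse of $B$. Then $D^{-1}*B\tilde u=\tilde x$, which equals $x$ on $(-L,0)$.
\end{proof}

\section{Frequency estimate of the cost in finite time}\label{sec:main}

We can now state and prove the main result.

\begin{theorem}\label{th:main}
Consider any system \eqref{eq:sys}, and let $r=d-\rank B$. Let $q\in[1,\infty)$, $T\ge(r+1)L$ and $K>r+1$. Put $q_-=\min\{q,2\}$ and $q_+=\max\{q,2\}$. There are $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,
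\begin{equation}\label{eq:main}
c\,\epsilon\,\cM\big(C\epsilon^{q_-}\big)\ \le\ \cC_{q,T}(\epsilon)\ \le\ C\,\epsilon^{1-q_+/2}\,\cM\big(c\,\epsilon^{q_+}\big)^K .
\end{equation}
The value $+\infty$ is allowed in these inequalities.
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:real}(ii) and~\ref{prop:time} to the target $\psi-U(T)\phi$, whose $BV$ norm is at most $C$. Together with Proposition~\ref{prop:real}(i), this gives
\begin{equation}\label{eq:equiv}
c\,\beta_q(C\epsilon)\le\cC_{q,T}(\epsilon)\le C\beta_q(c\,\epsilon).
\end{equation}
For $q=2$ we conclude by \eqref{eq:betaM}. If $a\le b$, H\"older's inequality on bounded intervals gives $\cC_{a,T}(C\epsilon)\le C\,\cC_{b,T}(\epsilon)$. This proves the lower bound for $q>2$ and the upper bound for $q<2$. In the two remaining cases, Lemma~\ref{lem:q} and \eqref{eq:betaM} give
\begin{align*}
\beta_q(\epsilon)&\ge c\,\epsilon^{1-q/2}\beta_2(C\epsilon^{q/2})\ge c\,\epsilon\,\cM(C\epsilon^q)&&\text{if }q<2,\\
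\beta_q(\epsilon)&\le C\epsilon^{1-q/2}\beta_2(c\,\epsilon^{q/2})\le C\epsilon^{1-q/2}\cM(c\,\epsilon^q)^K&&\text{if }q>2,
\end{align*}
and we use \eqref{eq:equiv} again.
\end{proof}

The qualitative content of the theorem is the following criterion.

\begin{corollary}\label{cor:crit}
Let $q\in[1,\infty)$ and $T\ge(r+1)L$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] System~\eqref{eq:sys} is $L^q$ approximately controllable in time $T$.
\item[(ii)] $\cM(\eta)<\infty$ for every $\eta>0$.
\item[(iii)] Condition \textup{(a)} holds, together with
\[
\textup{(b$^*$)}\qquad\limsup_{s\to+\infty}\frac{\log\sigma(-s)}s=0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{th:main} and Remark~\ref{rem:finite} show that (i) and (ii) are equivalent. Let $J=(J_k)$ be the row of the $d\times d$ minors of $G$. By the Cauchy--Binet formula, $\sigma^d\le|J|\le C\sigma$ on $\Omega$. Apply Lemma~\ref{lem:conv} and Theorem~\ref{th:corona} to a constant multiple of $J$. They show that (ii) holds if and only if $1$ belongs to the closure of $\sum_kJ_kH^2$. By Beurling's theorem \cite{Gar}, this means that the $J_k$ have no nonconstant common inner factor.

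The $J_k$ are entire, so their greatest common inner factor is a Blaschke product times $e^{\theta(p-\omega)}$, with $\theta\ge0$. In view of \eqref{eq:ends}, the Blaschke product is constant exactly when (a) holds. For a nonzero $f\in H^\infty$, the exponent of the factor $e^{\theta(p-\omega)}$ in its canonical factorization is $-\limsup_{s\to+\infty}s^{-1}\log|f(-s)|$, see \cite[Theorems 9 and 10]{dB}. Hence $\theta=0$ exactly when (b$^*$) holds.
\end{proof}

\begin{remark}
Condition (b$^*$) plays the role of Yamamoto's rank condition over a quotient field \cite{Y89}. By \eqref{eq:ends}, it follows from (b). The two are equivalent if $\mu$ vanishes on some interval $(L-\theta,L)$, $0<\theta\le L$, since the failure of (b) then gives $\sigma(-s)=O(e^{-\theta s})$. This covers the case $g\equiv0$. In general (b) is not necessary, as Proposition~\ref{prop:ex} shows. The step of \cite{F1} which fails (we refer to the arXiv version) is the lemma replacing $Q$ by its atom at $0$ in Yamamoto's condition.
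\end{remark}

When (b) holds, no potential theory is needed to read the estimate. For integers $n\ge0$, set $\sigma_n=\inf\{\sigma(p):p\in\Omega,\ n\le|\Im p|\le n+1\}$, and define
\[
\cN(\eta)=\inf\Big\{M\ge1:\ \sum_{n:\ \sigma_n<1/M}\frac1{(1+n)^2}\le\eta\Big\}.
\]

\begin{theorem}\label{th:b}
If $\rank[A_N,B]=d$, then Theorem~\ref{th:main} holds with $\cN$ in place of $\cM$. In particular, under \textup{(a)} and \textup{(b)}, for $T\ge(r+1)L$, $K>r+1$ and small $\epsilon$,
\[
c\,\epsilon\max_{n\le c/\epsilon}\sigma_n^{-1}\ \le\ \cC_{2,T}(\epsilon)\ \le\ C\max_{n\le C/\epsilon^2}\sigma_n^{-K}.
\]
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:betaM} for $\cN$. The last display then follows by bounding the sum that defines $\cN$ from below by one term and from above by a tail.

By (b), there is a matrix $K_0$ such that $BK_0-A_N$ is invertible. The entire function $f=\det(\widehat Q+BK_0)$ is bounded on every left half-plane and satisfies $|f|\le C\sigma$ on $\Omega$. By \eqref{eq:ends}, there is $\omega_1\ge1$ with $|f|\ge c$ for $\Re p\le-\omega_1$. Thus $\sigma\ge c$ outside the strip $\Sigma=\{-\omega_1\le\Re p\le\omega-3\}$.

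\emph{Lower bound.} Let $GF=I_d+R$ with $\|R\|_{H^2}\le\epsilon$, and let $M=\|F\|_{H^2}/\epsilon\ge c/\epsilon$. For each $n$ with $\sigma_n<1/M$, choose $\lambda_n\in\Omega$ with $n\le|\Im\lambda_n|\le n+1$ and $\sigma(\lambda_n)<1/M$. For small $\epsilon$ these points lie in $\Sigma$. Since $\smin(I_d+R)\le\sigma|F|$, we have $1\le|R(\lambda_n)|+|F(\lambda_n)|/M$. By \eqref{eq:sampling}, the sum of $(1+n)^{-2}$ over these $n$ is at most $C\epsilon^2$. Hence $\cN(C\epsilon^2)\le\|F\|_{H^2}/\epsilon$.

\emph{Upper bound.} We show that $\cM(C\eta)\le C\cN(\eta)$. Let $\rho=\omega+\omega_1+1$. For $n\in\mathbb Z$, let $\mathcal Z_n$ be the zeros of $f$, with multiplicity, in the disc of centre $-\omega_1+in$ and radius $2\rho$. As $|f|\ge c$ at the centre, Jensen's formula bounds their number uniformly in $n$. Divide $f$ by the corresponding Blaschke product of this disc and apply Harnack's inequality. This gives
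\[
|f(p)|\ge c\prod_{\lambda\in\mathcal Z_n}|p-\lambda|\qquad\text{for }p\in\Sigma,\ |\Im p-n|\le1 .
\]
The factors with $\Re\lambda>\omega-2$ exceed $1$. The others are at least $e^{-\mathfrak g_\lambda(p)}$, and for them
\[
\mathfrak g_\lambda(p_0)\le\frac{2(\omega-\Re\lambda)}{|p_0-\lambda|^2}\le\frac C{(1+|n|)^2}.
\]
Let $h_n$ be the sum of these Green functions. Given $M$ admissible for $\cN(\eta)$, let $h$ be the sum of $h_n+h_{-n}$ over the $n\ge0$ with $\sigma_n<1/M$. Then $h\ge0$ is superharmonic, $h(p_0)\le C\eta$, and $\sigma\ge cM^{-1}e^{-h}$ on $\Omega$.
\end{proof}

We illustrate Theorem~\ref{th:main} with the system
\begin{equation}\label{eq:ex}
x_1(t)=\int_0^1\kappa(1-s)\,x_2(t-s)\,ds,\qquad x_2(t)=x_2(t-1)+u(t).
\end{equation}
Here $d=2$, $L=r=1$ and $\rank[A_N,B]=1$, so (b) fails.

\begin{proposition}\label{prop:ex}
Let $T\ge2$. For each of the two bounded kernels below, System~\eqref{eq:ex} is $L^q$ approximately controllable in time $T$ for all $q\in[1,\infty)$, and the stated estimates hold for small $\eta$ and $\epsilon$.
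\begin{enumerate}
\item[(i)] If $\kappa\equiv1$, then $\cM(\eta)\asymp\eta^{-1}$ and $\cC_{2,T}(\epsilon)\asymp\epsilon^{-1}$. Thus the lower bound in \eqref{eq:intro} is attained.
\item[(ii)] If $\kappa(t)=(4\pi)^{-1/2}t^{-3/2}e^{-1/(4t)}$, then $\log\cM(\eta)\asymp\eta^{-1}$ and $\log\cC_{2,T}(\epsilon)\asymp\epsilon^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $k(p)=\int_0^1\kappa(t)e^{pt}dt$, we have
\[
G(p)=\begin{pmatrix}e^p&-k(p)&0\\0&e^p-1&1\end{pmatrix},\qquad\sigma(p)\asymp|e^p|+|k(p)|\ \text{ on }\Omega .
\]
By Corollary~\ref{cor:crit}, controllability follows from the estimates on $\cM$.

(i) Here $e^p-pk(p)=1$, so $\sigma\ge c/(1+|p|)$. Also $\sigma\le C/\rho$ for $|p+\rho|\le\rho/2$. Lemma~\ref{lem:M}, with $\rho=1/\eta$, gives $\cM(\eta)\asymp1/\eta$. Hence $\cC_{2,T}(\epsilon)\ge c/\epsilon$. For the reverse inequality, take
\[
\varphi(p)=\frac1{1+\epsilon^2(\omega-p)},\qquad F(p)=\varphi(p)\begin{pmatrix}1&0\\p&0\\p(1-e^p)&1\end{pmatrix}.
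\]
Then $GF=\varphi I_2$, $\|1-\varphi\|_{H^2}\le\epsilon$ and $\|F\|_{H^2}\le C/\epsilon$. We conclude by \eqref{eq:beta2} and \eqref{eq:equiv}.

(ii) For $\Re p\le0$, the classical formula $\int_0^\infty\kappa(t)e^{pt}dt=e^{-\sqrt{-p}}$ gives $|k(p)-e^{-\sqrt{-p}}|\le|e^p|$. So $\sigma\asymp|e^p|+|e^{-\sqrt{-p}}|$ there, and $\sigma\ge c$ on the rest of $\Omega$. The harmonic function
\[
h(p)=\sqrt2\,\big(\Re\sqrt{\eta^{-2}+\omega-p}-\eta^{-1}\big)\ge0
\]
satisfies $h(p_0)\le\eta$ and $-\log\sigma\le C+|\omega-p|^{1/2}\le C+\sqrt2/\eta+h$. Thus $\log\cM(\eta)\le C/\eta$. Lemma~\ref{lem:M}(ii) gives $\log\cM(\eta)\ge\sqrt{\rho/2}-C\rho\eta-C$. Taking $\rho=c_1\eta^{-2}$ with $c_1$ small, we get $\log\cM(\eta)\ge c/\eta$. Theorem~\ref{th:main} then gives the cost.
\end{proof}

\begin{remark}
Controllability in case (i) can also be checked by hand. The control assigns $x_2$ freely, and $x_1'(t)=x_2(t)-x_2(t-1)$. So every state $(\psi_1,\psi_2)\in W^{1,q}\times L^q$ with $\psi_1(0)=\int_{-1}^0\psi_2$ is reached in time $2$, and these states are dense.
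\end{remark}

We finish with the optimality of the exponent. The analogous phenomenon for the matrix corona theorem in $H^\infty$ was found by S.~Treil \cite{Tr04}.

\begin{proposition}\label{prop:sharp}
Let $r\ge1$ be an integer and $0<K<r+1$. There is a system \eqref{eq:sys0} with $d=r+1$ and $m=\rank B=1$, satisfying \textup{(a)} and \textup{(b)}, such that for all $T>0$ and $c_0>0$,
\[
\cC_{2,T}(\epsilon)\big/\cM(c_0\epsilon^2)^K\longrightarrow+\infty\qquad\text{as }\epsilon\to0 .
\]
\end{proposition}

\begin{proof}
Choose integers $k>r$ and $\nu\ge1$ so large that $\nu(r+1)-1>K\nu k/(k-1)$. Put
\[
w=e^p-1,\qquad\gamma=\Big(\frac{1-e^{(p-2)/\nu}}{2-p}\Big)^\nu,\qquad a=w^k,\qquad b=w^{k-1}+\gamma .
\]
The function $\gamma$ is the Laplace transform of the bounded function $(e^{2t}\one_{[-1/\nu,0]})^{*\nu}$, and $|\gamma|\asymp(1+|p|)^{-\nu}$ for $\Re p\le1$. Let $L=k$ and $B=e_d$. Let $\widehat Q$ have $a$ on the diagonal, $b$ on the superdiagonal and zeros elsewhere. This defines a system \eqref{eq:sys0} with delays $1,\dots,k$, with $g$ supported in $[k-1,k]$, and with $A_N$ invertible. So (b) holds.

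The first $r$ rows of $\widehat Q$ depend linearly on $(a,b)$ and are independent whenever $(a,b)\ne0$. Hence $\sigma\ge c(|a|+|b|)$ on $\Omega$. If $|w|\ge1/2$, then $|a|\ge c$. Otherwise $\Re p\le1$, and either $|b|\ge|\gamma|/2$ or $|a|\ge(|\gamma|/2)^{k/(k-1)}$. Therefore $\sigma\ge c(1+|p|)^{-\nu k/(k-1)}$ on $\Omega$. Condition (a) follows, and Lemma~\ref{lem:M}(i) gives
\begin{equation}\label{eq:Msharp}
\cM(c_0\epsilon^2)\le C\epsilon^{-2\nu k/(k-1)} .
\end{equation}

Now let $GF=I_d+R$ with $\|R\|_{H^2}\le\epsilon$. Let $f$ and $y$ be the first columns of $F$ and $I_d+R$. Then $af_j+bf_{j+1}=y_j$ for $1\le j\le r$, and a telescoping sum gives
\begin{equation}\label{eq:tele}
\sum_{j=1}^r\frac{(-1)^jy_j}{a^jb^{r+1-j}}=-\frac{f_1}{b^r}+(-1)^r\frac{f_{r+1}}{a^r}.
\end{equation}
We take residues at $\lambda_n=2\pi in$, $n\ge1$. Let $F_n$ and $R_n$ be the maxima of $|F|$ and $|R|$ on the disc $|p-\lambda_n|\le1/2$. On the boundary of this disc, $|w|\asymp1$ and $|\gamma|\asymp n^{-\nu}$. Since $b(\lambda_n)\ne0$, the residue of the right-hand side of \eqref{eq:tele} is $O(F_n)$.

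For the left-hand side, we expand near $\lambda_n$:
\[
\frac1{a^jb^{r+1-j}}=\sum_{l\ge0}\binom{j-r-1}{l}\gamma^{\,j-r-1-l}\,w^{(k-1)l-kj}.
\]
Since $k>r\ge j$, only the terms with $l\le j$ have a pole. Integrating each of them over the boundary of the disc shows that the contribution of $y-e_1$ to the residue is $O(n^{\nu(r+1)}R_n)$. The contribution of $e_1$ comes from $j=1$ and $l\in\{0,1\}$. It equals $r\gamma(\lambda_n)^{-r-1}+O(n^{\nu r})$. Thus
\[
F_n\ge n^{\nu(r+1)}\big(c-Cn^{-\nu}-CR_n\big).
\]
Let $n_0=\lfloor c_1\epsilon^{-2}\rfloor$. By \eqref{eq:sampling}, $\sum n^{-2}R_n^2\le C\epsilon^2$, so some $n\in[n_0,2n_0]$ satisfies $R_n^2\le Cc_1$. For $c_1$ small and then $\epsilon$ small, we obtain $F_n\ge c\,n^{\nu(r+1)}$. By \eqref{eq:sampling} again, $\|F\|_{H^2}\ge c\,n^{\nu(r+1)-1}$. Hence $\beta_2(\epsilon)\ge c\,\epsilon^{-2(\nu(r+1)-1)}$. Proposition~\ref{prop:real}(i) and \eqref{eq:Msharp} complete the proof.
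\end{proof}

\section{Conclusion}

The smallest singular value of the Hautus matrix decides whether System~\eqref{eq:sys} is approximately controllable, and it also bounds the cost on both sides, for data of bounded variation and in every time $T\ge(d-\rank B+1)L$. For $q=2$, the two bounds match up to a power of the modulus and a factor $\epsilon$, and the range of powers cannot be narrowed in general.

Two questions are not settled here. The first is whether the upper bound holds with $K=r+1$. The second concerns $q\ne2$, where the modulus is evaluated at different powers of $\epsilon$ on the two sides of \eqref{eq:main}. Closing this gap may require a modulus that depends on $q$.

\end{document}
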